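# Learning to Balance Score Based Groups: Beating Factor 2 for Restricted Assignment in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of partitioning users with intrinsic scores into groups, where each user may join only some of the groups and the largest total score of a group must be minimized. This is the restricted assignment problem. A 2-approximation has been known since the work of Lenstra, Shmoys and Tardos. Smaller constants were known only for estimating the optimal value, in quasi-polynomial time, or in special cases. We give a deterministic polynomial time $(2-\delta)$-approximation for all instances, where $\delta>0$ is an absolute constant. The algorithm is a recursive local search guided by a guess of two statistics of each group in an optimal partition. Whenever the search gets stuck, it produces a linear inequality that separates the guess from the truth, and a perceptron update corrects the guess.

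## 1 Introduction

Partitioning users into balanced groups is a basic task in ridesharing, health care and team formation. Rajkumar, Mukherjee and Tulabandhula [13] study it in a model where every user has an intrinsic score and the compatibility of two users is the product of their scores. The total compatibility of a group is then the square of its total score. Three of their four objectives are solved by sorting. The fourth asks for balanced score totals, and it remains NP-hard.

In their model any user may join any group. In applications this is seldom true: a passenger needs a vehicle on the right route, and a patient needs a suitable clinic. We therefore give each user a list of eligible groups, and we do not prescribe group sizes. Balance can then be sought from either side. Raising the smallest total is the restricted Santa Claus problem, for which local search has been made to run in polynomial time [3]. Lowering the largest total is the *restricted assignment problem*, the subject of this paper. Following the scheduling literature, we call users *jobs*, scores *sizes* and groups *machines*.

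Lenstra, Shmoys and Tardos [11] gave a 2-approximation and showed that any ratio below $3/2$ is NP-hard to achieve. Improving the factor 2, even for restricted assignment, is a long-standing open problem [14]. Svensson [16] showed that the optimal *value* can be estimated within a factor smaller than 2, and left open whether a corresponding partition can be found in polynomial time. We show that the factor 2 can be beaten in polynomial time.

**Our Contributions**

- We give a deterministic polynomial time $(2-\delta)$-approximation for restricted assignment, with no assumption on the sizes or the eligibility lists.
- We design a local search whose rules vary from machine to machine according to a guessed *profile* of an optimal solution.
- We show that a good enough profile can be learned from the failures of the search, with $O(m)$ updates on $m$ machines.

Table 1 compares our result with earlier ones. We have not optimized the constants: our $\delta$ is slightly above $10^{-24}$, and the degree of the polynomial is very large.

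| Instances | Ratio | Time | Output | Reference |
|---|---|---|---|---|
| All | $2-1/m$ | polynomial | partition | [11, 15] |
| All | $33/17+\epsilon$ | polynomial | value only | [16] |
| All | $11/6+\epsilon$ | quasi-polynomial | partition | [10] |
| Two machines per job | $7/4$ | polynomial | partition | [8] |
| Two sizes | constant below 2 | polynomial | partition | [7, 2] |
| **All** | $\mathbf{2-\delta}$ | **polynomial** | **partition** | **Theorem 1** |

*Table 1: Approximation guarantees for restricted assignment.*

## 2 Related Work

The closest works are those of Svensson [16], Jansen and Rohwedder [10] and Annamalai [2]. The first two bound the integrality gap of the configuration LP by local search procedures that are not known to run in polynomial time. From them we take the idea of charging machines that wait for a large job to machines that block a small one, and the use of truncated sizes in that charging. Annamalai made such a search polynomial for two job sizes. Chakrabarty, Khanna and Li [7] had earlier beaten 2 in that case by LP rounding.

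These searches descend from Haxell's argument for hypergraph matchings [9], which Asadpour, Feige and Saberi [4] brought to allocation problems. Geometrically growing layers are due to Poláček and Svensson [12]. Making progress in bulk along disjoint alternating paths is due to Annamalai, Kalaitzis and Svensson [3], and Bamas et al. [5] give a recursive search of this kind. Our recursion follows this general scheme.

Turning the failure of an algorithm into a separating inequality is the round-or-cut method [6]. We combine it with the classical relaxation, or perceptron, update [1]. For the more general problem in which sizes depend on the machine, see [5] and the recent hardness results in [17]. Apart from bipartite matching, our proof uses no earlier result.

## 3 Preliminaries

There are $n$ jobs and $m$ machines. Job $j$ has a positive integer size $p_j$ and a nonempty set of eligible machines. A *schedule* places jobs on eligible machines. The *load* of a machine is the total size of its jobs, and the *makespan* is the largest load.

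**Problem Definition:** *Find a schedule of all jobs with minimum makespan.*

**Theorem 1 (Beating factor 2).** *There is a constant $\delta>10^{-24}$ and a deterministic polynomial time algorithm that finds a schedule whose makespan is at most $2-\delta$ times the optimum.*

We fix a target makespan and scale it to 1, so we may assume $p_j\le 1$ for all $j$. If the target is feasible, OPT denotes a fixed schedule of makespan at most 1. Our running time bounds do not depend on its existence. We use the constants

$$L=255,\qquad V=2L+3,\qquad A=800LV,\qquad w=\frac1{160A},\qquad h=0.7+w,$$

$$\eta=\frac1{1000LA},\qquad \delta=w\eta,\qquad \mu=L\delta,\qquad \rho=\frac{w}{800LA},\qquad \varepsilon=\frac{\rho}{2000L}.$$

A job is *small* if $p_j\le 2/3$ and *big* otherwise. A big job is *high* if $p_j>0.7$, and *huge* if $p_j>0.8$. The *value* of a job is $z_j=\min\{p_j,0.7\}$. The value of a machine is the total value of its jobs, and its *small load* is the total size of its small jobs. OPT places at most one big job on each machine.

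### 3.1 Profiles and Valid Schedules

A *profile* is a vector $y=(u_i,b_i)_{i\le m}\in[0,1]^{2m}$. In the true profile $y^*$, the entry $u_i^*$ indicates whether OPT places a job larger than $h$ on $i$, and $b_i^*$ indicates whether it places a big job there. Until Section 6 we fix an arbitrary profile $y$. Machine $i$ has

- *type 0* if $u_i\ge 1/10$,
- *type 1* if $u_i<1/10$ and $b_i\le 3/4$,
- *type 2* if $u_i<1/10$ and $b_i>3/4$.

A job is *ordinary* for a machine of type 0 if it is not high. It is ordinary for a machine of type 1 or 2 if it is not huge.

We maintain a schedule of some of the jobs. A machine may have one of its high jobs designated as its *key*. It is then *keyed*, and otherwise it is *plain*. The jobs other than the key form its *base*. A machine whose key leaves becomes plain. The schedule is *valid* if:

- every base job is ordinary for its machine;
- every keyed machine has base load at most $1-\delta$;
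- every plain machine has load at most $2-\delta$.

A valid schedule has makespan at most $2-\delta$, so it has at most two big jobs per machine. The value of a plain machine equals its load if it has no high job. It is at least the load minus $0.1$ if there is at most one big job, and it exceeds $4/3$ if there are two.

### 3.2 Barriers

A barrier is a set of machines from which we want to remove work and to which entry is restricted.

**Definition 2 (Barrier).** A *barrier* $S$ is a set of machines, its *members*, each marked *closed* or *half-closed*. A half-closed machine must have type 1 or 2 and base load at most $1-\delta$, and its key, if any, must be larger than $h$. If it has type 2, its small load must be at most $1-\delta-h$.

The *counted* jobs are all jobs on closed machines and the keys of half-closed machines. Their total value is $z(S)$. The *size* $|S|$ counts each closed machine twice and each half-closed machine once, so $z(S)\le|S|$.

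The *price* of a closed machine is $1-w/10$ if it has type 0, and 1 otherwise. The price of a half-closed machine is $0.7-1/80$. The *surplus* $\sigma(S)$ is $z(S)$ minus the total price. A nonempty barrier is *rich* if $\sigma(S)\ge\rho|S|$.

Relative to $S$, a machine *admits* the following jobs among those eligible for it:

| Machine | Admits |
|---|---|
| non-member | all jobs |
| closed | no job |
| half-closed, type 1 | small jobs |
| half-closed, type 2 | big jobs of size at most $h$ |

A job *fits* on a machine if adding it to the base keeps the base load within a limit. The limit is $1-\delta$ for a keyed or half-closed machine, and $2-\delta$ for any other.

**Lemma 3 (Blocked machines have surplus).** *Suppose that $i$ admits $j$ but $j$ does not fit. Suppose also that $j$ is small, or $i$ is half-closed, or $i$ is plain and $j$ is ordinary for it. Then closing $i$ raises the surplus by at least $1/80$.*

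*Proof.* A plain non-member has load above $1.2-\delta$, and so value above $1.1-\delta$. A keyed non-member has base load above $1/3-\delta$, and so value above $0.7+1/3-\delta$. In both cases the price is at most 1.

Closing a half-closed machine raises its price by $0.3+1/80$ and makes its base counted. For type 1 the base has value above $1/3-\delta$. For type 2 the base load exceeds $1-\delta-h$, so the base contains a big job. Finally, $1/3-\delta-0.3-1/80>1/80$. ∎

For a barrier $S$ define the affine function

$$\ell_S(y')=\sum_{i\text{ closed}}(1-wu_i')\;+\sum_{\substack{i\text{ half-closed}\\ \text{type 1}}}0.7\,b_i'\;+\sum_{\substack{i\text{ half-closed}\\ \text{type 2}}}\Big(1-\tfrac23b_i'+0.7\,u_i'\Big).$$

**Observation 4.** *The number $\ell_S(y)$ is at most the total price of $S$. The jobs that OPT places on machines that do not admit them have total value at most $\ell_S(y^*)$.*

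Both statements hold term by term. For the first, the half-closed terms are at most $0.525$ and $0.57$. For the second, a job larger than $h$ has value at most its size minus $w$, and OPT has small load at most $1-\frac23b_i^*$ on $i$.

We also allow one *dummy* machine, which holds a single big job waiting to be inserted. It is plain and closed, and its job need not be ordinary. No job is eligible for it, its price is 0, and it contributes nothing to $\ell_S$.

### 3.3 Overview

Given a rich barrier, we plan $\Omega(|S|)$ units of work to move out of it. The machines that obstruct the plan form a larger rich barrier, on which we recurse.

The difficulty with arbitrary sizes is the threshold above which a job needs a base load of at most $1-\delta$. Jobs of nearly equal size on both sides of that threshold can form long chains, and every machine on such a chain may need to be cleared. The profile lets us choose the threshold separately for each machine.

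- On type 0 we expect a job larger than $h$. Truncation then lowers the price, so a machine waiting for a key has surplus of its own.
- On types 1 and 2 we expect no job larger than $h$, and we put the threshold well above $h$. A chain continues through such a machine only if OPT sends a constant amount of its small jobs into the barrier or a few other machines. Chains of bounded length therefore suffice.

Half-closed machines handle the remaining case, in which a job between $h$ and the threshold is in the way.

## 4 Planning Moves out of a Barrier

Fix a valid schedule and a rich barrier $S$. No job is moved in this section. Let $K$ be the set of keyed non-members. A *plan* consists of:

- a set $P$ of *pending* machines, each paired with one big job;
- a set $J$ of big jobs and a bijection $\tau:J\to K\cup P$ that respects eligibility and the pairs;
- a *second home* for some small jobs, whose present machine is called their *first home*.

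Initially $P=\emptyset$, the set $J$ consists of the keys of $K$, and $\tau$ maps each key to its own machine.

Let $Z$ consist of $P$ and the machines that are second home to jobs of total size at least $1/400$. A small job is *free* if it is admitted by some machine outside $Z$ other than its own. Otherwise it is *stuck*. Let $F_i$ be the total size of the stuck jobs on $i$.

Consider a big job $j$ and a machine $i\notin K\cup Z$ that admits it. The pair $(j,i)$ is of exactly one of the following kinds.

- **(a)** $i$ is half-closed, or $j$ is ordinary for $i$.
- **(b)** $i$ is a non-member of type 0 and $j$ is high.
- **(c)** $i$ is a non-member of type 1 or 2, $j$ is huge, and $F_i\le 1-h-\frac1{200}$.
- **Link:** as in (c), but with $1-h-\frac1{200}<F_i\le 1-\frac1{200}$.
- **Dead:** as in (c), but with $F_i>1-\frac1{200}$.

A pending machine keeps the kind its pair had when it was chosen. The plan grows by two kinds of steps. Within a step, all notions refer to the set $Z$ before that step.

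**Export.** Choose a free counted small job that has no second home. Give it a second home that witnesses its freeness.

**Patch.** Choose a counted big job outside $J$, called a *root*, and at most $L$ pairs that have distinct machines and are not dead. Add these machines to $P$. Add to $J$ the root and all big jobs on the new links. The step is allowed only if a bijection $\tau$ exists for the new $J$ and $P$ that respects eligibility and all old and new pairs. Give every free job on a new link or a new machine of kind (c) a second home that witnesses its freeness. These are the *mobile* jobs of the patch.

We can find an allowed patch in polynomial time by enumerating the root and the pairs and testing for a perfect matching. Let $\pi$ be the number of patches plus the total size of the exported jobs. We take steps until $\pi\ge\varepsilon|S|$, so $\pi\le 2|S|$ throughout.

A patch has mobile jobs of total size at most $2L$. Hence

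$$|P|\le L\pi,\qquad |Z|\le L\pi+400\cdot 2L\pi=801L\pi. \tag{1}$$

A machine receives no further second homes once it is in $Z$. So every machine is second home to jobs of total size at most $2L+1$. It is first home to mobile jobs of total size at most 2.

**Lemma 5 (Plan or separate).** *If OPT exists and no step is possible while $\pi<\varepsilon|S|$, then*

$$\ell_S(y^*)-\ell_S(y)\ge\rho|S|/2. \tag{2}$$

*Proof.* Call a job *absorbed* if OPT places it in $Z$ or on a machine that does not admit it. By Observation 4, absorbed jobs have total value at most $\ell_S(y^*)+|Z|$. We show that their value is at least nearly $z(S)$.

A stuck job is absorbed unless OPT keeps it on its present machine. Every counted small job that was not exported is stuck and lies on a closed machine, so it is absorbed.

For the big jobs we define a forest. Let $j$ be big and let $i$ be its machine in OPT.

- If $i\in K$, then $j$ has the single child $\tau^{-1}(i)$.
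- If $i\notin K$ and $j$ is absorbed, then $j$ has no children, and we say that it *returns*.
- Otherwise $(j,i)$ is of one of the five kinds. If it is a link, the children of $j$ are the big jobs on $i$. If not, $j$ has no children.

Children of the first sort belong to $J$. Children of the last sort lie on plain non-members outside $P$, so they do not belong to $J$. A child therefore determines the machine $i$, and $i$ determines the parent, because OPT has at most one big job on $i$. A counted big job $r\notin J$ has no parent. Hence the descendants of these jobs $r$ form disjoint trees, and the OPT machines of all their jobs are distinct.

Consider the tree of $r$. Suppose that it has no returning job and no dead pair, and that every path from $r$ has at most seven links. Then it has at most $2^8-1=L$ pairs. Redefining $\tau$ to agree with OPT on the tree shows that these pairs form an allowed patch, which is a contradiction. So some path from $r$ has eight links, or ends in a dead pair, or ends in a returning job.

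On the machine of a link or a dead pair, OPT has a huge job and hence small load below $0.2$. A link therefore holds absorbed stuck jobs of total size more than $1-h-\frac1{200}-0.2>0.09$. A dead pair holds more than $0.79$. Thus the path supplies absorbed value at least $0.7\ge z_r$ in each of these cases:

- it has eight links;
- it ends in a dead pair;
- it has a link and ends in a returning job, since $0.09+2/3>0.7$.

In the remaining case the path has no link, and its returning job is $r$ or belongs to $J$. This job has value at least $z_r$ unless it is a job of $J$ that is not high. There are at most $(2L+1)\pi$ such jobs, and each falls short by less than $1/30$.

All the absorbed jobs found so far are distinct. The exported jobs and the roots already chosen have total value at most $\pi$. Therefore

$$\ell_S(y^*)+|Z|\ \ge\ z(S)-\pi-(2L+1)\pi/30.$$

By (1), this gives $\ell_S(y^*)\ge z(S)-1000L\pi\ge z(S)-\rho|S|/2$. Richness and Observation 4 give $z(S)\ge\ell_S(y)+\rho|S|$. ∎

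## 5 Relieving a Barrier

**Theorem 6 (Guarantee for RELIEVE).** *Given a valid schedule and a rich barrier $S$, the procedure RELIEVE runs in polynomial time and has one of two outcomes.*

1. *It returns a valid schedule of the same jobs in which $z(S)$ is smaller by at least $\mu\varepsilon|S|$.*
2. *It fails and outputs a barrier that satisfies (2) if OPT exists.*

The procedure is recursive. A call is *open* if it has started and has not returned. Every open call has its own barrier and plan. A child's barrier contains the members of its parent's barrier, with closed machines staying closed, and all pending machines of the parent. We first explain how big jobs are moved without destroying the plans of the open calls.

### 5.1 Tickets

When a call has built its plan, every $j\in J$ that is not on $\tau(j)$ gets a *ticket* to $\tau(j)$. Every pending machine receives a ticket. Indeed, a job of $J$ on a pending machine is either an ordinary job on a link or the key of a half-closed machine, so it is not the job paired with that machine. The machines of $K$ that receive tickets are called *relays*.

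The *successor* of a relay is its key. The successors of a link are its big jobs. Other machines have no successors. Draw an arc from each ticket holder to its target, and from each machine to its successors. To *trim* is to discard all tickets that cannot be reached from a root. A machine that no longer receives a ticket stops being pending or a relay. We trim after building the plan and after every update, and we maintain these invariants.

- **(I1)** In each call, a machine receives at most one ticket. The machines that receive one are the pending machines and the relays. Relays are keyed.
- **(I2)** In each call, every successor holds a ticket.
- **(I3)** In each call, the roots are counted ticket holders that are not successors, and every ticket can be reached from a root.
- **(I4)** A relay of one open call is not pending or half-closed in any open call.

Invariants (I1)–(I3) hold for a new plan because $\tau$ is a bijection. They imply that the arcs form a forest, and that every tree contains a pending machine with no successors.

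A new plan preserves (I4). Its pending machines are plain or half-closed, so they are not relays of any call. Its relays are non-members, whereas all pending and half-closed machines of outer calls are members.

### 5.2 Completing a Pending Machine

A pending machine of kind (a) is *ready* if its paired job fits on it. Any other pending machine is ready if it is plain and has load at most $1-\delta$.

Only the innermost open call completes machines. Let $i_0$ be one of its ready machines, paired with $a_1$. For $k=1,2,\dots$, let $i_k$ be the present machine of $a_k$, and let $g_k$ be the *outermost* call in which $a_k$ holds a ticket. If $a_k$ is the key of a relay of $g_k$, let $a_{k+1}$ be the holder of that call's ticket to $i_k$. Otherwise stop, and set $r=k$ and $g=g_r$.

The calls $g_k$ move only outward, and within one call we walk towards a root. So the jobs $a_k$ are distinct and the sequence ends.

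Now move each $a_k$ to $i_{k-1}$. Job $a_1$ joins the base if $i_0$ has kind (a), and becomes the key otherwise. For $k\ge2$, job $a_k$ replaces a key. It becomes the new key if it is high, and otherwise its machine becomes plain. The schedule stays valid. We update the tickets as follows.

*Calls outside $g$.* No moved job has a ticket in such a call. By (I2) none of its successors has moved, so nothing needs to change.

*The call $g$.* The moved jobs that have tickets in $g$ lie along a path of its forest. This path starts at $a_r$, which is a root or lay on a link. Delete their tickets and trim. A root is lost only if $a_r$ was one.

*A call $f$ strictly inside $g$.* Delete the tickets of $a_1$ and $a_r$, if they have any. For $1<k<r$ do the following.

- If the ticket of $a_k$ points to its new machine $i_{k-1}$, delete it.
- If $a_k$ had no ticket, give it one back to $i_k$, which becomes a relay of $f$.

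In the second case $i_k$ received no ticket of $f$ before, by (I2) and (I4). So each machine still receives at most one ticket. Invariant (I4) is kept because $i_k$ was a relay of another call.

For $1\le k\le r-2$, the new key $a_{k+1}$ of $i_k$ holds a ticket, unless its ticket to $i_k$ was just deleted. In that case $i_k$ is no longer a relay. Hence only $i_{r-1}$ and $i_r$ can be relays that lack a key with a ticket.

If $a_k$ was a root and $k\le r-2$, then $i_k$ is closed and receives no ticket, and we make its new key $a_{k+1}$ a root instead. We give up the roots $a_{r-1}$ and $a_r$, if they were roots, and the at most two trees in which $i_{r-1}$ or $i_r$ is a relay. Then we trim. This restores the invariants at the cost of at most four roots.

**Lemma 7 (Lost roots are paid for).** *A completion does not increase $z(S)$ for the barrier $S$ of any open call. If the number of roots of that call decreases, it decreases by at most four, and $z(S)$ drops by more than $2/3$.*

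*Proof.* Job $a_1$ is not counted on $i_0$ in any open call. On each of $i_1,\dots,i_{r-1}$, a key of value $0.7$ is replaced by a job of no larger value. So $z(S)$ does not increase, and it drops by more than $2/3$ if $a_r$ was counted.

If $g$ loses a root, that root is $a_r$, which was counted. For a call strictly inside $g$, the job $a_r$ was counted in any case. It was a root of $g$ or lay on a link of $g$, and Algorithm 1 below closes all links before recursing. ∎

### 5.3 The Procedure

A machine of kind (c) may become *parked* by rule (R3) below. It then stays parked for as long as it is pending. A *pusher* is a link with no big job, or an unparked machine of kind (c) with at most one big job.

Each patch has at most one *active* pusher, and initially it has none. A job is *waiting* in two cases:

- it is exported and still on its first home;
- it is a mobile job lying on the active pusher of its own patch.

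The *destination* of a waiting job is its other home. A mobile job can thus be sent to another machine of its own patch and later be sent back. This is why only one pusher per patch is active.

To *settle*, the innermost call applies the following rules to its own plan until none applies.

- **(R1)** Complete a ready machine.
- **(R2)** If a link has small load at most $1-\delta$ and exactly one big job, and that job is high, make it the key. The machine stops being pending and becomes a relay.
- **(R3)** If an unparked machine of kind (c) has small load at most $1-\delta-h$ and exactly one big job, and that job is larger than $h$, make it the key and park the machine.
- **(R4)** If at least $\eta\pi$ patches have a pusher but no active one, activate one pusher in each of them. This begins a new *stage*.
- **(R5)** Move a waiting job to its destination if it fits there and the destination is not parked.

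> **Algorithm 1: RELIEVE$(S)$**
>
> 1. Build a plan with $\pi\ge\varepsilon|S|$. If this gets stuck, abort all calls and output $S$.
> 2. Settle.
> 3. If $z(S)$ has dropped by at least $\mu\pi$ since this call began, discard the plan and return.
> 4. Form $S'$ from $S$ as follows. Half-close the parked machines. Close all other pending machines and all other destinations of waiting jobs.
> 5. Call RELIEVE$(S')$ and go to Step 2.

Here $\pi$ keeps the value it had at the end of Step 1. All rules preserve validity and (I1)–(I4).

Apart from replacements of keys on relays, a job enters a machine only if the innermost barrier admits it. A half-closed machine receives only jobs that fit. A parked machine receives no small job from its own call. Hence the conditions of Definition 2 are preserved, and a parked machine is ready as soon as its key has left.

An unparked pending machine receives no big job before its completion. So a pusher remains a pusher until it is parked or stops being pending. In particular, no machine is activated twice, and a call has at most $1+L/\eta$ stages. Rules (R1)–(R3) each apply at most once per machine, and (R5) moves a job at most once per stage. Settling therefore takes polynomial time.

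### 5.4 Analysis

**Lemma 8 (Barriers stay rich and grow).** *In Step 5, $S'$ is rich and $|S'|\ge(1+\frac{\varepsilon}{8A})|S|$.*

*Proof.* No rule of this call or its descendants increases $z(S)$, and so far $z(S)$ has dropped by less than $\mu\pi$. An exported job that leaves its first home lowers $z(S)$ by its size. Together with Lemma 7, this gives

$$\#\text{roots}+\text{total size of waiting exported jobs}\ \ge\ \pi-6\mu\pi\ \ge\ \pi/2. \tag{3}$$

No pending machine is ready. We divide the machines changed in Step 4 into three classes.

*Class $O$.* This consists of the parked machines, the destinations of waiting jobs, the machines of kind (a), and the machines of kind (c) with two big jobs. Each raises the surplus by at least $1/80$. A parked machine does so because it still has its key. An unparked machine of kind (c) with two big jobs has value above $4/3$. Lemma 3 covers the others.

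*Class $E$.* This consists of the machines of kind (b) outside $O$. Each has no high job and load above $1-\delta$. It raises the surplus by at least $w/10-\delta\ge w/20$.

*The remaining machines.* These are links and pushers, and they have load above $1-\delta$.

- A link has value above $1-\delta$. This is clear if it has no high job or has two big jobs. Otherwise its small load exceeds $1-\delta$, since (R2) does not apply.
- A pusher of kind (c) has small load above $1-\delta-h$, since neither (R1) nor (R3) applies. Its value exceeds $1-\delta-w$ if it has a high job, and $1-\delta$ if it has none.

So each remaining machine lowers the surplus by at most $\delta$, plus a further $w$ if it is a pusher.

We next bound the number of pushers. A small job on a pusher $i$ falls into one of three groups:

- it was stuck on $i$ when $i$ was chosen;
- it was given $i$ as second home in an earlier step;
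- it is mobile in the patch of $i$.

The first group has total size at most $F_i$, and the second has total size below $1/400$. The small load of $i$ exceeds $F_i+1/200-\delta$, whether $i$ is a link or has kind (c). Hence an active pusher holds waiting jobs of total size more than $1/800$.

A machine is the destination of waiting jobs of total size at most $V$. So there are at most $800V|O|$ active pushers. Since (R4) does not apply,

$$\#\text{pushers}\le L\,(800V|O|+\eta\pi)=A|O|+L\eta\pi. \tag{4}$$

Put $q=|O|+|E|$. Every root has in its tree a pending machine without successors, and that machine is a pusher or belongs to $O\cup E$. The waiting exported jobs have total size at most $V|O|$. By (3) and (4),

$$\pi/2\le q+A|O|+L\eta\pi+V|O|\le 2Aq+\pi/4,$$

and so $\pi\le 8Aq$.

Let $\sigma_0\ge\rho|S|$ be the surplus when the call began. We have $wA=1/160$ and $wL\eta=L\delta=\mu=w/(1000A)$. Therefore

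$$\sigma(S')-\sigma_0\ \ge\ \frac{|O|}{80}+\frac{w|E|}{20}-w\,(A|O|+L\eta\pi)-\delta L\pi-\mu\pi\ \ge\ \frac{wq}{20}-3\mu\pi\ \ge\ \frac{wq}{40}.$$

On the other hand,

$$q\ \le\ |S'|-|S|\ \le\ 2(q+L\pi)\ \le\ 20LAq.$$

Since $20LA\rho=w/40$, the barrier $S'$ is rich. Finally, $q\ge\pi/(8A)\ge\varepsilon|S|/(8A)$. ∎

**Lemma 9 (Few children of each size).** *There is an absolute constant $C$ such that, for every integer $t\ge0$, a call on $S$ has at most $C$ children with $2^t|S|\le|S'|<2^{t+1}|S|$.*

*Proof.* There are at most $1+L/\eta$ stages, so it suffices to consider one. During a stage, the set of pending machines and the set of waiting jobs only shrink, and destinations do not change. From one child to the next, no machine joins the barrier. A machine changes from half-closed to closed only if it was parked and has stopped being pending.

Compare the value of one child's barrier when that child returns with the value of the next child's barrier when it starts. Rule (R5) moves only jobs that were already counted. Replacing the key of a relay does not add value. Any increase is therefore due to a machine that has stopped being pending, and it is at most 2 for each such machine. Over the stage these increases total at most $2L\pi\le4L|S|$.

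The first child in the given size range starts with value below $2^{t+1}|S|$. No child increases the value of its barrier. Each child in the range that returns lowers it by at least $\mu\varepsilon2^t|S|$. So the stage has at most $1+(2+4L)/(\mu\varepsilon)$ such children. ∎

*Proof of Theorem 6.* By Lemma 8, every call receives a rich barrier. The two outcomes then follow from Step 3 and Lemma 5.

It remains to count the calls. Choose a constant $D$ with

$$C\Big(\big(1+\tfrac{\varepsilon}{8A}\big)^{-D}+\sum_{t\ge1}2^{-tD}\Big)\le\tfrac12.$$

By Lemmas 8 and 9, the children of a call on $S$ satisfy $\sum|S'|^{-D}\le\frac12|S|^{-D}$. Every barrier has size at most $M=2m+2$. By downward induction on $|S|$, the total number of calls, including the call on $S$, is at most

$$1+\sum 2(M/|S'|)^D\ \le\ 1+(M/|S|)^D\ \le\ 2(M/|S|)^D.$$

Planning and settling take polynomial time, so the whole procedure does. ∎

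## 6 Learning the Profile and Guarantees

For a fixed profile, we insert the jobs one at a time into an initially empty valid schedule.

*Inserting a big job.* Put the job on the dummy machine and let $S$ consist of that machine. Its surplus exceeds $2/3$, so it is rich. If RELIEVE$(S)$ returns, the job has moved to a real machine.

*Inserting a small job.* If the job fits on an eligible machine, place it there. Otherwise close all its eligible machines. By Lemma 3, applied to the empty barrier, this gives a rich barrier $S$. Call RELIEVE$(S)$ and try again. Since $z(S)\le|S|$, at most $1/(\mu\varepsilon)$ such calls can return.

So in polynomial time we either schedule all jobs or obtain a barrier from a failed call.

> **Algorithm 2: LEARNPROFILE**
>
> 1. Set $y=0$.
> 2. Repeat $\lfloor 8m/\rho^2\rfloor+1$ times:
>    - Try to insert all jobs, starting from the empty schedule and using the types given by $y$. On success, output the schedule and stop.
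>    - Otherwise let $S$ be the barrier that was output, and let $d$ be the gradient of $\ell_S$. Replace $y$ by $y+\frac\rho2d$, clipping each coordinate to $[0,1]$.
> 3. Report that the target is infeasible.

**Theorem 10 (Guarantee for LEARNPROFILE).** *Algorithm 2 runs in polynomial time. If a schedule of makespan at most 1 exists, it outputs a schedule of makespan at most $2-\delta$.*

*Proof.* The running time follows from Theorem 6, since all coordinates of $y$ are multiples of one fixed rational number. Any schedule that is output is valid.

Suppose that OPT exists and a round fails. By (2), $\langle d,y^*-y\rangle\ge\rho|S|/2$. Each member of $S$ contributes less than 1 to $\|d\|^2$, because $(2/3)^2+0.7^2<1$. So $\|d\|^2\le|S|$. Clipping does not increase the distance to $y^*$, and the new profile $y^+$ satisfies

$$\|y^+-y^*\|^2\ \le\ \|y-y^*\|^2-\frac{\rho^2|S|}{2}+\frac{\rho^2|S|}{4}\ \le\ \|y-y^*\|^2-\frac{\rho^2}{4}.$$

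Initially the squared distance is at most $2m$. Hence at most $8m/\rho^2$ rounds fail. ∎

*Proof of Theorem 1.* For an integer target $T$, reject if some job is larger than $T$. Otherwise divide all sizes by $T$ and run Algorithm 2. The target 0 is rejected and the target $\sum_jp_j$ is accepted. Binary search therefore finds an accepted target $T$ such that $T-1$ is rejected. By Theorem 10 the optimum is at least $T$, and the schedule found has makespan at most $(2-\delta)T$. ∎

**Remark:** The profile need not converge to $y^*$. The algorithm stops at the first profile for which the search succeeds. This is why the rules must work for fractional profiles, and why every bound on OPT used in Lemma 5 is affine in $y^*$.

## 7 Conclusions

We considered the problem of balancing score totals when each user is eligible for only some groups, and we showed that the factor 2 can be beaten in polynomial time. The main step was to adapt the local search to two statistics of each group in an optimal solution, and to learn those statistics from the failures of the search.

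Our improvement is small, and the algorithm is not meant for practical use. It remains open whether the ratio $11/6+\epsilon$ of [10] can be reached in polynomial time. It would also be interesting to combine eligibility lists with the fixed group sizes of [13], which our moves do not preserve.
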